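# Constrained Approximate Equilibria in Polymatrix Games: ∃ℝ-Completeness and a Faster Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deligkas, Fearnley and Savani proved NP-hardness for nine problems about constrained approximate equilibria of polymatrix games. Eight of these results concern well-supported equilibria, and they asked what happens for $\epsilon$-Nash equilibria. In the first part of this paper we classify all nine problems for $\epsilon$-Nash equilibria, for every fixed rational $\epsilon\in(0,1)$: six are $\exists\mathbb R$-complete and three are trivial. The social welfare problem is $\exists\mathbb R$-complete even on planar bipartite graphs of degree 3 with three actions per player. In the second part we consider games with treewidth $w$, at most $m$ actions per player, and payoffs in $[0,1]$. If some $\epsilon$-equilibrium satisfies one of the nine constraints, we find an $(\epsilon+\delta)$-equilibrium that satisfies it, in deterministic time $(w/\delta)^{O(mw)}$ times a polynomial. For fixed $w$ and $\delta$ and logarithmically many actions this is polynomial, where the earlier scheme was quasi-polynomial.

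## 1 Introduction

A *polymatrix game* is played on a graph. The vertices are the players, and each edge carries a two-player game. A player uses one strategy against all of her neighbours and collects the sum of the resulting payoffs.

Exact Nash equilibria of these games are hard to find, so two relaxations are commonly studied. In an *$\epsilon$-Nash equilibrium* ($\epsilon$-NE), no player can gain more than $\epsilon$ by deviating. In an *$\epsilon$-well-supported Nash equilibrium* ($\epsilon$-WSNE), every action that is played is within $\epsilon$ of a best response.

**Constrained approximate equilibria.** One often wants an equilibrium with an additional property, such as high social welfare. Deligkas, Fearnley and Savani [7] studied the nine properties in Table 1 and obtained two results.

Their first result is NP-hardness for every $\epsilon\in(0,1)$, on planar bipartite graphs of degree 3. It covers $\epsilon$-NE for Problem 1 and $\epsilon$-WSNE for Problems 2–9. They asked whether Problems 2–9 are also hard for $\epsilon$-NE, and expected hardness only for $\epsilon$ below some constant.

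Their second result is an algorithm for $n$-player games of treewidth $w$. With at most $\ln n$ actions per player, it finds a $1.5\epsilon$-NE in time $(n/\epsilon)^{O(w\log n/\epsilon^2)}$. The output is at least as good as every $\epsilon/4$-NE on a certain grid. For linear functions of the payoffs it also competes with every $\epsilon/8$-NE, up to an additive loss. They asked which other constraints allow a comparison with equilibria off the grid.

**Our contribution.** We strengthen both results. First, for $\epsilon$-NE and every fixed rational $\epsilon\in(0,1)$, Problems 1–6 are complete for $\exists\mathbb R$, the class of problems that reduce in polynomial time to the existential theory of the reals. Problems 7–9 are trivial. The hard instances are as follows.

| Problems | Interaction graph | Actions per player |
|---|---|---|
| 1 | planar, bipartite, degree at most 3 | at most 3 |
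| 2, 3, 4 | planar, bipartite, degree at most 3 | at most 4 |
| 6 | planar, bipartite, degree at most 3 | at most 4, except one player with $\lfloor 1/(1-\epsilon)\rfloor+1$ |
| 5 | treewidth 2 | 3, except one player with unboundedly many |

This answers the first question, and shows that hardness persists for $\epsilon$ arbitrarily close to 1. Problem 1 is stated to be NP-complete in [7]. Our result shows that the membership half of that statement fails unless $\mathrm{NP}=\exists\mathbb R$.

Second, we give a deterministic algorithm for games with treewidth $w$, at most $m$ actions per player, and payoffs in $[0,1]$. It handles each of the nine problems, for either notion of equilibrium, in time $(w/\delta)^{O(mw)}$ times a fixed polynomial. It competes with *all* $\epsilon$-equilibria, meets the constraint exactly, and loses only $\delta$ in the regret. For bounded treewidth and $m=O(\log n)$, this turns the quasi-polynomial time approximation scheme (QPTAS) of [7] for these problems into a polynomial one (PTAS). Under the exponential time hypothesis (ETH), time $(1/\delta)^{\Omega(mw)}$ is necessary for Problem 1 when $\delta\le1/16$.

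**Related work.** Rubinstein [15] proved that finding an $\epsilon$-NE of a polymatrix game is PPAD-hard for a small constant $\epsilon$, and Deligkas et al. [6] obtained much larger constants. Finding an exact equilibrium is PPAD-hard even on trees with twenty actions per player [8].

Many decision problems about *exact* equilibria of normal-form games with three or more players are $\exists\mathbb R$-complete [3, 4, 10, 16]. In those games, the payoff of an action contains products of the opponents' probabilities. In a polymatrix game it does not, and fixing the supports of an exact equilibrium leaves a linear program. Our reductions take their nonlinearity from the regret bound. We know of no earlier $\exists\mathbb R$-hardness result for approximate equilibria of polymatrix games.

For unconstrained equilibria on trees, Barman, Ligett and Piliouras [2] gave a randomised QPTAS under an additional bound on the entries of each edge game. Ortiz and Irfan [14] gave a scheme for tree-like games that is fully polynomial for constantly many actions and quasi-polynomial for logarithmically many.

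Lampis [13] showed how to round the counters of a dynamic program over a balanced decomposition so that each takes polylogarithmically many values. With $mw$ counters, this still costs $(\log n)^{O(mw)}$. We use such rounding for only $O(w\log m)$ counters. We control the others with the error-balancing idea of Blackwell's approachability theorem [5].

## 2 Preliminaries

A polymatrix game $G$ has players $[n]=\{1,\dots,n\}$, each with at most $m$ actions, and an interaction graph on $[n]$. We write $N(i)$ for the neighbours of $i$. Each edge $\{i,j\}$ carries rational payoff matrices $A_{ij}$ and $A_{ji}$. Under a mixed profile $\mathbf s=(s_1,\dots,s_n)$, the payoff vector and the payoff of player $i$ are
$$\mathbf p_i(\mathbf s)=\sum_{j\in N(i)}A_{ij}s_j,\qquad u_i(\mathbf s)=s_i\cdot\mathbf p_i(\mathbf s).$$
The *regret* of $i$ is $\max\mathbf p_i(\mathbf s)-u_i(\mathbf s)$. The profile is an $\epsilon$-NE if all regrets are at most $\epsilon$. It is an $\epsilon$-WSNE if $\mathbf p_i(\mathbf s)_a\ge\max\mathbf p_i(\mathbf s)-\epsilon$ whenever $s_i(a)>0$. The *social welfare* is $\sum_iu_i(\mathbf s)$.

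Every player's total payoff is assumed to lie in $[0,1]$. The games in our hardness proofs also satisfy the stricter convention of [7], under which every player's smallest possible payoff is 0 and her largest is 1.

## 3 Decision problems for approximate equilibria

Throughout this section, $\epsilon\in(0,1)$ is a fixed rational and every problem in Table 1 refers to $\epsilon$-NE. Problems 1–6 lie in $\exists\mathbb R$, because each is a Boolean combination of polynomial inequalities in the probabilities. So only hardness needs proof.

| Problem | Question: is there an equilibrium $\mathbf s$ with … |
|---|---|
| 1. Large total payoff | $\sum_iu_i(\mathbf s)\ge u$? |
| 2. Small total payoff | $\sum_iu_i(\mathbf s)\le u$? |
| 3. Small payoff | $\min_iu_i(\mathbf s)\le u$? |
| 4. Restricted support | $\operatorname{supp}(s_1)\subseteq S$? |
| 5. Two distant equilibria | $\max_{i,a}\lvert s_i(a)-s'_i(a)\rvert\ge d$ for another equilibrium $\mathbf s'$? |
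| 6. Small largest probability | $\max_as_1(a)\le p$? |
| 7. Large total support | $\sum_i\lvert\operatorname{supp}(s_i)\rvert\ge k$? |
| 8. Large smallest support | $\min_i\lvert\operatorname{supp}(s_i)\rvert\ge k$? |
| 9. Large support | $\lvert\operatorname{supp}(s_1)\rvert\ge k$? |

*Table 1. The problems of [7]. The parameters $u,S,d,p,k$ are part of the input.*

All reductions in this section start from the following problem.

**Definition 1 (ETR-INV).** Given equations of the forms $x=1$, $x+y=z$ and $xy=1$, decide whether they have a solution with all variables in $[1/2,2]$.

**Theorem 2 ([1, Theorem 7]).** *ETR-INV is $\exists\mathbb R$-complete.*

We first restate this problem in terms of probability distributions. An *equation network* is a graph with the following data. Each vertex $h$ has a set $I_h$ of at most three points. Each edge $e=hh'$ has rational-valued functions $\ell_{e,h}:I_h\to[0,4]$ and $\ell_{e,h'}:I_{h'}\to[0,4]$, and a polynomial $F_e\in\{x-y,\ xy-1,\ 0\}$. A *solution* is a distribution on each $I_h$ such that $F_e(\mathbb E\ell_{e,h},\mathbb E\ell_{e,h'})=0$ for every edge.

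**Lemma 3.** *Solvability of equation networks is $\exists\mathbb R$-hard, even if the graph is connected, planar and bipartite, has degree at most 3, and has a vertex of degree 2.*

**Construction.** Given such a network, we build a game $G$. Its actions are of two kinds, *In* and *Out*. The idea of an Out action that is better by $\epsilon$, and that spreads through the graph, comes from [7].

Each vertex $h$ becomes a *holder*, with In actions $I_h$ and one Out action. Each edge $e=hh'$ is replaced by a path
$$h - c - f - f' - c' - h'$$
together with the edge $cc'$. The *checkers* $c,c'$ have one In action and two Out actions, $\mathrm{Out}^+$ and $\mathrm{Out}^-$. The *factors* $f,f'$ have In actions $0$ and $4$ and one Out action. The resulting graph is planar and bipartite, with degree at most 3.

On this path, the *value* of a holder's In action is given by $\ell_{e,h}$ or $\ell_{e,h'}$. The value of a factor's In action is its name. Out actions have value 0. In a pure profile, each player $i$ receives a *bonus* $\pi_i$:

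- If $c$ plays $\mathrm{Out}^\pm$, her bonus is $\pm(\text{value of }h-\text{value of }f)$. The same rule applies to $c'$, with $h'$ and $f'$.
- If $f$ and $f'$ play In actions $v$ and $v'$, their bonuses are $F_e(v,v')$ and $-F_e(v,v')$.
- All other bonuses are 0.

Thus $|\pi_i|\le15$. Put $b=(1-\epsilon)/2$ and $\alpha=\min(b,\epsilon)/30$. Let $O_i$ be the number of neighbours of $i$ who play Out. The payoff of $i$ is
$$
\begin{cases}
b+\alpha\pi_i-\theta_iO_i&\text{if $i$ plays In},\\
b+\epsilon+\alpha\pi_i+\theta'_iO_i&\text{if $i$ plays Out}.
\end{cases}\tag{1}
$$
Here $\theta_i$ is the minimum of $(b+\alpha\pi_i)/O_i$ over pure profiles with $i$ In and $O_i\ge1$. Similarly, $\theta'_i$ is the minimum of $(b-\alpha\pi_i)/O_i$ over pure profiles with $i$ Out and $O_i\ge1$. Both numbers are positive, and they make the smallest payoff of $i$ equal to 0 and the largest equal to 1. The payoff (1) is a sum of terms that each involve $i$ and at most one neighbour, so $G$ is a polymatrix game.

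**Correctness.** Call a player *inside* if she plays Out with probability 0. When everybody is inside, the whole regret allowance is spent on not playing Out. So no player can afford a negative expected bonus. The two factors of an edge have opposite bonuses, and this enforces a bilinear *equation*.

**Lemma 4.** *The game $G$ has the following properties.*

1. *There is an $\epsilon$-NE with every player inside if and only if the network is solvable. In such an equilibrium, every payoff is $b$.*
2. *If some holder or checker is inside in an $\epsilon$-NE, then every player is inside.*
3. *In every $\epsilon$-NE, $u_i(\mathbf s)\ge b+\theta_i'\,\mathbb E[O_i]$ for all $i$.*

**Large total payoff.** For Problem 1 we attach spectators who are paid when their neighbour plays In. High welfare then forces every player inside.

**Theorem 5.** *For every rational $\epsilon\in(0,1)$, Problem 1 for $\epsilon$-NE is $\exists\mathbb R$-complete, even on planar bipartite graphs of degree at most 3 with at most 3 actions per player.*

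**Hardness of Problems 2, 3, 4 and 6.** By Lemma 4, it is enough for the constraint to force one holder or checker inside.

**Theorem 6.** *For every rational $\epsilon\in(0,1)$, Problems 2, 3, 4 and 6 for $\epsilon$-NE are $\exists\mathbb R$-complete, even on planar bipartite graphs of degree at most 3. Every player has at most 4 actions, except that in Problem 6 player 1 has $\lfloor1/(1-\epsilon)\rfloor+1$ actions.*

The number of actions of player 1 in Problem 6 cannot be lowered. If she has $m_1\le1/(1-\epsilon)$ actions, her uniform strategy always has regret at most $1-1/m_1\le\epsilon$. The other players can play an exact equilibrium against it, so the answer is "Yes" exactly when $p\ge1/m_1$.

**Two distant equilibria.** Problem 5 needs a different game, because in a "No" instance no probability of any player may range from 0 to 1. We use a game in which Out is strictly dominant, and in which one player's regret encodes a sum of squares. The starting point is a version of ETR-INV whose inversions all take place near 1.

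**Lemma 7.** *Fix a rational $\eta\in(0,1)$. It is $\exists\mathbb R$-hard to decide whether a system $U_e(\xi)V_e(\xi)=1$, $e\in[E]$, has a solution $\xi$ in a given rational simplex. Here the $U_e$ and $V_e$ are rational affine functions with values in $[1-\eta,1+\eta]$ on that simplex.*

**Theorem 8.** *For every rational $\epsilon\in(0,1)$, Problem 5 for $\epsilon$-NE is $\exists\mathbb R$-complete. This holds even if $d=1$, the treewidth is 2, all players but one have 3 actions, and every player has a strictly dominant action.*

**Large supports.** The last three problems depend only on how many actions the players have.

**Proposition 9.** *For every $\epsilon\in(0,1)$, every game has an $\epsilon$-NE with full supports. Hence Problems 7–9 are trivial for $\epsilon$-NE.*

*Proof.* Take an exact equilibrium and mix every strategy with the uniform one, giving the latter weight $\epsilon/3$. Each entry of each payoff vector moves by at most $\epsilon/3$. The change in a player's own strategy costs her at most another $\epsilon/3$. So every regret is at most $\epsilon$. ∎

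## 4 Constrained equilibria in bounded treewidth games

We now allow the regret to exceed $\epsilon$ by a small amount $\delta$. We first solve a general labelling problem, and then express the nine problems in terms of it.

**Tree decompositions.** A tree decomposition is a tree $T$ with a *bag* of players at each node. Every edge of the interaction graph lies in some bag, and the bags containing any one player form a nonempty subtree. The *treewidth* is the smallest possible size of a largest bag, minus one.

For a graph of treewidth at most $w$, a decomposition with bags of size at most $2w+2$ can be found in time $2^{O(w)}n$ [12]. By copying bags, we may assume that $T$ has degree at most 3. We take $w\ge1$ throughout.

### 4.1 An algorithm to find accurate labellings

A *label* for player $i$ is a pair $(s_i,q_i)$, where $s_i$ is a mixed strategy and $q_i$ is a guess for her payoff vector. Each player has a list of rational labels, and a *labelling* selects one from each list. A labelling is *$\eta$-accurate* if $\|\mathbf p_i(\mathbf s)-q_i\|_\infty\le\eta$ for all $i$. A *local objective* is a sum of given rational terms, each depending on the label of one player or of two adjacent players.

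**The algorithm.** We recursively cut $T$ into pieces. For each player on the boundary of a piece, we store a target for the payoff that each of her actions receives from that piece. The recursion has depth $O(\log n)$. If rounding errors were allowed to accumulate over all levels, each target would need about $\log n$ possible values, which is too many.

We therefore solve the pieces one after another, and ask each piece to make an error that is almost uncorrelated, or negatively correlated, with the error so far. For each player, this request is a single linear inequality, which we can afford to track precisely. Most errors then cancel, so most targets can be made *coarser* at the next level. Only the few actions with a large error need finer targets. After $O(\log m)$ levels a player has no targets left, only $O(\log m)$ inequalities. Appendix G gives the full algorithm.

**Lemma 10.** *Let $D\ge16$ be an integer. Suppose that $G$ has treewidth at most $w$, every list has at most $K$ labels, and $g$ is a local objective. There is a deterministic algorithm that runs in time $K^{O(w)}(wD)^{O(mw)}$ times a polynomial in the input size, and has the following properties.*

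- *It either reports failure or returns a $5/D$-accurate labelling $x$.*
- *If $x^*$ is any $1/D$-accurate labelling, then it does not fail, and $g(x)\ge g(x^*)$.*

### 4.2 Constrained approximate equilibria

To apply Lemma 10, we use strategies whose probabilities are multiples of $1/(4mD)$. There are only $D^{O(m)}$ of them. Any profile can be rounded to this grid without lowering its welfare or, alternatively, without changing its supports. This is why the constraints need not be relaxed.

**Theorem 11.** *Consider any problem in Table 1, with "equilibrium" meaning either NE or WSNE. Let $G$ have treewidth at most $w$, at most $m$ actions per player, and payoffs in $[0,1]$. Let $\epsilon\in[0,1]$ and $\delta\in(0,1/2]$ be rational. In deterministic time $(w/\delta)^{O(mw)}$ times a polynomial in the input size, one can do one of the following:*

- *find an $(\epsilon+\delta)$-equilibrium that satisfies the constraint (a pair of them for Problem 5), or*
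- *correctly report that the answer for $\epsilon$-equilibria is "No".*

**Corollary 12.** *Fix $w$ and $\delta>0$. For games with treewidth at most $w$, $O(\log n)$ actions per player, and payoffs in $[0,1]$, one can find in polynomial time an $(\epsilon+\delta)$-NE whose welfare is at least that of every $\epsilon$-NE.*

Under ETH, the next theorem matches Theorem 11 up to a constant factor in the exponent whenever $\delta\le\min(1/16,1/w)$.

**Theorem 13.** *Assume ETH. There is a constant $c>0$ such that, for every fixed $w\ge1$ and $\delta\in(0,1/16]$, the guarantee of Theorem 11 for Problem 1, with NE and $\epsilon=0$, cannot be achieved in time $(1/\delta)^{cmw}$ times a polynomial.*

## 5 Further work

Our instances of Problem 5 contain one player of large degree with many actions. Is that problem $\exists\mathbb R$-hard when both are bounded? On the algorithmic side, can the base $w/\delta$ in Theorem 11 be replaced by $1/\delta$? This would give a PTAS whenever $mw=O(\log n)$.

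## A Proof of Lemma 3

We use two kinds of vertices. A *variable* with range $[r,r']\subseteq[0,4]$ has two points, with values $r$ and $r'$ on every incident edge. An *adder* has the three points $(0,0),(4,0),(0,4)$. Its three edges read the first coordinate, the second coordinate, and their sum. Joining these by equality edges to variables $x,y,z$ enforces exactly $x+y=z$.

Given an instance of ETR-INV, create its variables with range $[1/2,2]$ and use an adder for each addition. For $x=1$, join $x$ by an equality edge to a new variable with range $[1,1]$. For $xy=1$, create two new variables with range $[1/2,2]$. Join them to each other by an edge with $F_e=xy-1$, and to $x$ and $y$ by equality edges. In every solution, each equality edge carries a value in $[1/2,2]$.

Draw the graph with polynomially many crossings, each between two equality edges. This is possible because the inversion edges form a matching and can be drawn very short. We remove the crossings with the gadget of Dobbins et al. [9]. Subdivide the equality edges by variables of range $[1/2,2]$, so that each crossing involves edges $xx'$ and $yy'$ with four endpoints of its own. Delete these two edges and place a variable $z$ with range $[1,4]$ at the crossing. In three of the four quadrants, place adders for
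$$x+y=z,\qquad x'+y=z,\qquad x+y'=z.$$
This is planar, and it enforces exactly $x=x'$ and $y=y'$.

Next, connect the components by bridges with $F_e=0$ between variables. Replace each variable of degree above 3 by a path of equal copies, attaching its edges in their cyclic order. Finally, subdivide every edge by a variable of range $[0,4]$, putting an equality on one half and the original polynomial on the other. These steps preserve solvability and planarity, and the result has all the stated properties. ∎

## B Proof of Lemma 4

*Part 1.* Suppose that every player is inside. On the path of an edge $e$, let $x_h,x_f,x_{f'},x_{h'}$ be the expected values.

The checker $c$ earns $b$, and her better Out action earns $b+\epsilon+\alpha|x_h-x_f|$. So an $\epsilon$-NE has $x_h=x_f$, and likewise $x_{h'}=x_{f'}$.

The polynomial $F_e$ is affine in each argument, and the players randomise independently. Hence the two factors earn $b\pm\alpha F_e(x_f,x_{f'})$. Each could earn $b+\epsilon$ by playing Out, so an $\epsilon$-NE has $F_e(x_f,x_{f'})=0$. The holders' strategies therefore solve the network, and all payoffs equal $b$.

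Conversely, let the holders play a solution, let the checkers play In, and let each factor mix $0$ and $4$ to match her holder's expected value. Every player earns $b$. Every Out action earns $b+\epsilon$, and every In action earns at most $b+15\alpha\le b+\epsilon$. This is an $\epsilon$-NE.

*Part 3.* Every player has an Out action with nonnegative expected bonus. Her best response therefore earns at least $b+\epsilon+\theta'_i\mathbb E[O_i]$. Subtracting $\epsilon$ gives the claim.

*Part 2.* A holder or checker who is inside earns at most $b$. By Part 3, all her neighbours are inside. The holders and checkers induce a connected subgraph, because of the edges $cc'$. Every factor is adjacent to a checker. So every player is inside. ∎

## C Proof of Theorem 5

Modify $G$ by deleting the edges $cc'$ and the holders' Out actions. Attach a new leaf with a single action to each checker and each factor. The graph remains planar and bipartite with degree at most 3, and every player has at most 3 actions.

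Call the checkers and factors *active*. They are paid by (1), with $\theta_i$ and $\theta'_i$ recomputed. These are well defined, because every active player still has an active neighbour. Call the holders and leaves *passive*. A passive player is paid the fraction of her neighbours who play In, so her regret is always 0.

The argument for Lemma 4(1) applies unchanged to the active players. So an $\epsilon$-NE with everybody inside exists if and only if the network is solvable.

Let there be $n_a$ active and $n_p$ passive players, and put $u=bn_a+n_p$. Consider a pure profile in which $t$ players play Out. The bonuses of the players who play In sum to zero, and a player who plays Out earns at most 1. So the active players earn at most $bn_a+(1-b)t$ in total. The passive players earn at most $n_p-t$, because $t$ leaves earn 0.

The welfare is thus at most $u-bt$, and it equals $u$ when $t=0$. Taking expectations, a mixed profile has welfare at least $u$ exactly when everybody is inside. ∎

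## D Proof of Theorem 6

In each case we show that a constrained $\epsilon$-NE exists exactly when $G$ has an $\epsilon$-NE with everybody inside. Lemma 4(1) then completes the reduction.

**Problem 2.** Set $u=nb$. An $\epsilon$-NE with everybody inside has welfare $nb$. Conversely, by Lemma 4(3), welfare at most $nb$ forces $\mathbb E[O_i]=0$ for every $i$. So everybody is inside.

**Problem 3.** Set $u=b$. An $\epsilon$-NE with everybody inside meets this bound. Conversely, if some player earns at most $b$, then her neighbours are inside by Lemma 4(3). One of them is a holder or a checker, so Lemma 4(2) applies.

**Problem 4.** Let player 1 be a checker, set $S=\{\mathrm{In}\}$, and apply Lemma 4(2).

**Problem 6.** Put $M=\lfloor1/(1-\epsilon)\rfloor+1$ and $\beta=\epsilon M/(M-1)$, so that $\beta<1$. Attach a new player 1 with $M$ actions to a holder $h$ of degree 2. She does not affect the payoff of $h$. Her first action pays $\beta$ if $h$ plays In and 1 otherwise. Her other actions pay 0.

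Set $p=1/M$, which forces her to play uniformly. Her regret is then
$$\left(1-\tfrac1M\right)\bigl(\beta+(1-\beta)\,s_h(\mathrm{Out})\bigr).$$
This is at most $\epsilon$ exactly when $h$ is inside. Now apply Lemma 4(2). ∎

## E Proof of Lemma 7

Start from ETR-INV and regard all variables as nonnegative. Express the range $[1/2,2]$ by linear equations with nonnegative slack variables. Rewrite each equation $xy=1$ as $(x+y)^2-x^2-y^2=2$, and introduce a variable for each square. What remains consists of linear equations and equations $p=P^2$, where $P$ is a linear form with value in $[0,4]$ in every solution.

Let $\theta\in(0,1/8]$. Write a linear equation $L=0$ as $(1+\theta L)\cdot1=1$. As in [1], squaring can be expressed through inversions. Replace $p=P^2$ by two new nonnegative variables $a,a'$ and the equations
$$(1+\theta P)(1-\theta a)=1,\qquad(1-\theta P)(1+\theta a')=1,\qquad(1-\theta^2p)\left(1+\theta\tfrac{a'-a}2\right)=1.$$
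The first two give $1+\theta(a'-a)/2=1/(1-\theta^2P^2)$, so the third says $p=P^2$. For $P\in[0,4]$, the required values $a=P/(1+\theta P)$ and $a'=P/(1-\theta P)$ lie in $[0,8]$.

The number $N$ of variables does not depend on $\theta$. The original instance is solvable exactly when the new system has a solution in the simplex $\{\xi\ge0:\sum_j\xi_j\le16N\}$. On this simplex every factor is $1+O(\theta N)$. So it suffices to take $\theta=\eta/(CN)$ for a large absolute constant $C$. ∎

## F Proof of Theorem 8

Put $\eta=(1-\epsilon)/8$, $\beta=\epsilon\eta$ and $g=(1+\epsilon)/2$, and take a system from Lemma 7.

**Construction.** There is one *hub*, and there are four *helpers* for each equation. Every player has an action Out that always pays 1 and an action Null that always pays 0. We describe the remaining actions by their *cost*, which is 1 minus their payoff. All costs will lie in $(0,1)$. So Out is strictly dominant, and a player's regret equals her expected cost, where Null has cost 1.

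The hub has one further action for each vertex of the simplex. The helpers treat her Out and Null as one fixed vertex. Her mixed strategy therefore defines a point $\xi$ of the simplex.

Each helper has one further action, In. Her *output* $t$ is $g/\epsilon$ if she plays In, and 0 otherwise. For an equation $UV=1$, define the affine functions
$$X=1+\beta(1-U),\qquad Z=(1+\beta)V-\beta.$$
For the $j$th helper of this equation, In costs $gL_j$, where
$$L_1=X,\qquad L_2=Z,\qquad L_3=V,\qquad L_4=1+\tfrac\beta2(2-U-t_3).$$
These functions are evaluated at the hub's vertex. Since $0\le t_3\le1/\epsilon$, every $L_j$ is within $2\eta$ of 1. Hence $\epsilon<gL_j<1$.

For each equation $e$, put
$$\Phi_e=4-(2X-1)t_1-(2Z-V)t_2-2t_4.$$
The coefficients $2X-1$ and $2Z-V$ lie in $(0,2]$, so $|\Phi_e|\le10/\epsilon$. The hub's cost for a vertex is $\epsilon+\alpha\sum_e\Phi_e$, evaluated at that vertex, where $\alpha=\epsilon\min(\epsilon,1-\epsilon)/(20E)$. This cost lies in $(0,1)$.

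This is a polymatrix game. Deleting the hub leaves only isolated vertices and the edges between third and fourth helpers, so the treewidth is 2.

**Correctness.** From now on $t_j$ denotes the expected output, and all affine functions are evaluated at $\xi$. In an $\epsilon$-NE, each helper satisfies $t_jL_j\le1$. Put $Y=Z/V=1+\beta(1-1/V)$, which is positive. From $t_3\le1/V$ we get $L_4\ge(X+Y)/2$. Therefore
$$\Phi_e\ \ge\ \frac1X+\frac1Y-\frac4{X+Y}\ =\ \frac{\beta^2\,(U-1/V)^2}{XY(X+Y)}\ \ge\ 0.\tag{2}$$
The first inequality is an equality if $t_jL_j=1$ for all four helpers.

Suppose that the hub plays Out with probability 0 in some $\epsilon$-NE. Null costs more than the vertex it stands for, and $\Phi_e$ is affine in $\xi$ for fixed outputs. So her regret is at least $\epsilon+\alpha\sum_e\Phi_e$. By (2), $\xi$ solves the system.

A helper plays Out with positive probability in every $\epsilon$-NE, because her other actions cost more than $\epsilon$. So if the system is unsolvable, every player plays Out with positive probability in every $\epsilon$-NE. No probability then takes both the values 0 and 1, and no two $\epsilon$-NE are at distance 1.

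Conversely, let $\xi$ be a solution. Let the hub play the mixture of vertices with mean $\xi$. Let each helper play In with probability $\epsilon/(gL_j)<1$ and Out otherwise, fixing helper 3 before helper 4. Then $t_jL_j=1$ for every helper, all $\Phi_e$ vanish, and every regret is exactly $\epsilon$. This $\epsilon$-NE is at distance 1 from the exact equilibrium in which everybody plays Out. ∎

## G Proof of Lemma 10

**Contributions.** Obtain $B_{ij}$ from $A_{ij}$ by subtracting from each row its minimum. Then
$$\mathbf p_i(\mathbf s)=\beta_i+\sum_{j\in N(i)}B_{ij}s_j$$
for a fixed vector $\beta_i$, and $B_{ij}\ge0$. For each action $a$,
$$\sum_{j\in N(i)}\max_{a'}B_{ij}(a,a')\le1,\tag{3}$$
because the left side is the difference between the largest and smallest payoffs of $a$.

Assign each edge of the game, and each term of $g$, to one node of $T$ whose bag contains its players. For a set $R$ of nodes, let $g(R)$ be the sum of the terms assigned to $R$. For a player $i$, define
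$$y(R)=\sum_jB_{ij}s_j,\qquad c_a(R)=\sum_j\max_{a'}B_{ij}(a,a'),$$
where the sums are over the edges $\{i,j\}$ assigned to $R$. Thus $0\le y_a(R)\le c_a(R)$. We suppress the index $i$ when only one player is under discussion.

Let $\omega\le2w+2$ be the largest bag size, and let $h(R)=\lfloor\log_2|R|\rfloor+1$. Set
$$\gamma=D^{-6},\qquad\kappa=40\,\omega D^8,\qquad H=h(T),\qquad\rho=\frac\gamma{mDH}.$$
For a vector $\lambda$, put $V_R(\lambda)=\sum_a|\lambda_a|c_a(R)$. Let $\mathcal B_R(\lambda)$ be the set of integer multiples of $\rho V_R(\lambda)$ in $[-V_R(\lambda),V_R(\lambda)]$. It contains both endpoints, since $1/\rho$ is an integer. We write $\lfloor x\rfloor_\nu$ for $x$ rounded down to a multiple of $\nu$.

**Records and queries.** A *region* is a connected set $R$ of nodes with at most two edges of $T$ leaving it. Its *boundary* $\partial R$ consists of the players who occur in bags both inside and outside $R$, so $|\partial R|\le2\omega$. The other players who occur in $R$ are *interior*. For them, $\mathbf p_i(\mathbf s)=\beta_i+y(R)$.

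A *record* for a player on $R$ has two parts.

- A set of *tracked* actions. Each has a positive *range* $W_a\ge c_a(R)$, a *precision* $r_a\in\{D,D^2,\dots\}$, and a *target* $z_a$. Its *tolerance* is $\tau_a=W_a/r_a$. The *weight* of the record is $\Phi=\sum_ar_a$.
- A list of *tests* $(\lambda,b)$, with $b\in\mathcal B_R(\lambda)$.

A labelling *fits* the record if, for all tracked actions and all tests,
$$|y_a(R)-z_a|\le\tau_a/4,\qquad\lambda\cdot y(R)\le b.$$
It *passes* the record if it satisfies the weaker conditions
$$|y_a(R)-z_a|\le\tau_a,\qquad\lambda\cdot y(R)\le b+2h(R)\rho V_R(\lambda).$$
A *query* is a region together with a label and a record for each boundary player. The *root query* has $R=T$ and an empty boundary.

**Cutting a region.** For $Z\subseteq R$, call the components $R_1,\dots,R_J$ of $R\setminus Z$ *pieces*. Given a record, define the *shares* and *loads*
$$\sigma_{j,a}=\frac{\lfloor\kappa\,c_a(R_j)/W_a\rfloor+1}\kappa,\qquad M_j=\sum_{a\text{ tracked}}r_a\sigma_{j,a}.$$
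If $J\le\kappa$, then
$$\sigma_{j,a}\ge1/\kappa,\qquad\sigma_{j,a}W_a\ge c_a(R_j),\qquad\sum_j\sigma_{j,a}\le2,\qquad\sum_jM_j\le2\Phi.\tag{4}$$

**Lemma 14.** *For every query, one can efficiently find a set $Z\subseteq R$ with the following properties. It contains all nodes of $R$ with a neighbour outside $R$, and $|Z|+J\le\kappa$. Every piece is a region of size at most $|R|/2$. For every boundary record and every piece, $M_j\le D^{-8}\Phi$.*

*Proof.* Root $R$. Given nonnegative node weights and an integer $N$, repeatedly select a deepest node whose remaining subtree has more than a $1/N$ fraction of the original total weight, and discard that subtree. Fewer than $N$ nodes are selected. Deleting them from $R$ leaves components with at most a $1/N$ fraction of the weight each.

Apply this with unit weights and $N=2$. Apply it again for each boundary record, with $N=2D^8$ and weight $\sum_ar_ac_a(\{t\})/W_a$ on node $t$. These weights total at most $\Phi$. Add the at most two nodes with a neighbour outside $R$. So far we have at most $5\omega D^8$ nodes.

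Let $Z$ be the closure of this set under lowest common ancestors, which at most doubles its size. Each piece is then adjacent to at most one node of $Z$ above it and one below it, so it is a region. Also $J\le3|Z|$, which gives $|Z|+J\le\kappa$. Finally, $M_j\le\Phi/(2D^8)+\Phi/\kappa\le D^{-8}\Phi$. ∎

Fix such a set $Z$ for each query, and let $X$ be the union of its bags. Then $X$ contains $\partial R$ and every $\partial R_j$. Call the players in $\partial R$ *old*, and those in $X\setminus\partial R$ *new*. Every interior player of $R$ is either new or interior to exactly one piece.

A new player with label $(s_i,q_i)$ is given a provisional record with no tests. It tracks every action, with $W_a=1$, $r_a=D$ and $z_a=(q_i-\beta_i)_a$.

For a player in $X$, all sums over $j$ below run over the pieces whose boundary contains her. With this convention,
$$y(R)=\sum_{t\in Z}y(\{t\})+\sum_jy(R_j).\tag{5}$$

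**Proposals.** A *proposal* extends the boundary labels to $X$. For each piece $R_j$ and each player in $\partial R_j$, it also chooses:

- for each tracked action, a multiple $z_{j,a}\in[0,c_a(R_j)]$ of $\nu_a=\gamma\tau_a/\kappa$;
- for each test $(\lambda,b)$, a bound $b_j\in\mathcal B_{R_j}(\lambda)$.

The proposal is *valid* if two conditions hold for every player in $X$. First, each tracked action satisfies
$$\Bigl|\sum_{t\in Z}\lfloor y_a(\{t\})\rfloor_{\nu_a}+\sum_jz_{j,a}-z_a\Bigr|\le\begin{cases}\tau_a/3&\text{for an old player},\\2\tau_a&\text{for a new player}.\end{cases}\tag{6}$$
Second, each test with $V_R(\lambda)>0$ satisfies
$$\sum_{t\in Z}\lfloor\lambda\cdot y(\{t\})\rfloor_\mu+\sum_j\lfloor b_j\rfloor_\mu\le b+\rho V_R(\lambda),\qquad\text{where }\mu=\rho V_R(\lambda)/\kappa.\tag{7}$$
A test with $V_R(\lambda)=0$ holds automatically.

**Challenges.** A *challenge* for $R_j$ makes the following choices for each old player in $\partial R_j$. It divides her tracked actions into *tight* and *loose* ones, subject to
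$$\sum_{a\text{ tight}}r_a\le2\Phi/D^2.\tag{8}$$
It also gives each loose action a *price* $v_a\in\gamma\mathbb Z\cap[-1/4,1/4]$.

A proposal and a challenge define a *child query* on $R_j$. Its labels come from the proposal. In each record, action $a$ gets range $\sigma_{j,a}W_a$ and target $z_{j,a}$, and each test $(\lambda,b)$ becomes $(\lambda,b_j)$.

A new player keeps precision $D$ for every action. For an old player, a tight action gets precision $Dr_a$ and a loose action gets precision $r_a/D$. An action whose precision becomes 1 is no longer tracked.

An old player with $\Phi>0$ also receives one *fresh test*. Its vector has $\lambda_a=r_av_a/\tau_a$ on loose actions and is 0 elsewhere. Its bound is the largest element of $\mathcal B_{R_j}(\lambda)$ that does not exceed $\lambda\cdot z_j+\gamma M_j$. Such an element exists, because $\lambda\cdot z_j\ge-V_{R_j}(\lambda)$.

By (8), the weight of an old player's record drops to at most $3\Phi/D\le\Phi/2$. Weights start at no more than $mD$, so $r_a\le mD$ always. The fresh test therefore satisfies
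$$H\rho V_{R_j}(\lambda)\le\frac{H\rho}4\sum_ar_a^2\sigma_{j,a}\le\frac{\gamma M_j}4.\tag{9}$$

**The recurrence.** Define
$$\operatorname{val}(Q)=\max_{\text{valid proposals}}\Bigl[g(Z)+\sum_{j=1}^J\ \min_{\text{challenges for }R_j}\operatorname{val}(\text{child query})\Bigr],\tag{10}$$
where an empty maximum is $-\infty$. The recursion ends because the regions shrink. Phase 1 of the algorithm evaluates (10) at the root, with memoisation. Phase 2 builds a labelling as in the proof of Lemma 16 below.

**Correctness.**

**Lemma 15.** *Let $x^*$ be a $1/D$-accurate labelling that agrees with the labels of a query $Q$ and fits its records. Then $\operatorname{val}(Q)$ is at least the value of $g(R)$ under $x^*$.*

*Proof.* We use induction on $|R|$. Propose the labels of $x^*$ and the targets $z_{j,a}=\lfloor y_a(R_j)\rfloor_{\nu_a}$. Let $b_j$ be $\lambda\cdot y(R_j)$ rounded up in $\mathcal B_{R_j}(\lambda)$.

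In (6), the total rounding error is at most $\kappa\nu_a=\gamma\tau_a$. Before rounding, the left side is at most $\tau_a/4$ for an old player, and at most $1/D=\tau_a$ for a new one. So (6) holds. Condition (7) holds because rounding up the $b_j$ adds at most $\rho\sum_jV_{R_j}(\lambda)\le\rho V_R(\lambda)$.

Now take any challenge. We have $|y_a(R_j)-z_{j,a}|\le\nu_a\le\gamma\sigma_{j,a}\tau_a$, while the child's tolerance is at least $\sigma_{j,a}\tau_a/D$. Since $\gamma\le1/(4D)$, the labelling fits the child's targets. It fits the inherited tests by the choice of $b_j$.

For a fresh test, $\lambda\cdot(y(R_j)-z_j)\le\gamma M_j/4$. By (9), rounding $\lambda\cdot y(R_j)$ up in $\mathcal B_{R_j}(\lambda)$ gives at most $\lambda\cdot z_j+\gamma M_j/2$. So the bound of the fresh test is at least $\lambda\cdot y(R_j)$.

Thus $x^*$ fits every child query, and the induction hypothesis applies to each of them. ∎

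**Lemma 16.** *If $\operatorname{val}(Q)>-\infty$, then the labels of $Q$ extend to a labelling of the players occurring in $R$ with the following properties. It passes all records of $Q$. Every interior player has $\|\mathbf p_i(\mathbf s)-q_i\|_\infty\le5/D$. Finally, $g(R)\ge\operatorname{val}(Q)$.*

*Proof.* We again use induction on $|R|$. Take an optimal proposal. Whatever challenges we choose, the child queries have finite values, and their recursively built labellings overlap only in $X$. By (10), their union with the proposed labels has $g(R)\ge\operatorname{val}(Q)$. It remains to choose the challenges so that the errors are small.

*Choosing the challenges.* Process the pieces in order. For each old player, maintain a number $e_a$ for each tracked action, initially 0. When a piece $R_j$ with this player on its boundary is reached, declare $a$ tight if
$$\sigma_{j,a}>\gamma\quad\text{or}\quad|e_a|>1/4.$$
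Otherwise declare $a$ loose, and let $v_a$ be $e_a$ rounded towards zero to a multiple of $\gamma$. Do this for all old players in $\partial R_j$, and solve the resulting child query. Then put
$$\xi_{j,a}=\frac{y_a(R_j)-z_{j,a}}{\tau_a},$$
and add $\xi_{j,a}$ to $e_a$ for the loose actions only.

Since the child's records are passed,
$$|\xi_{j,a}|\le\sigma_{j,a}/D\ \text{ for tight }a,\qquad|\xi_{j,a}|\le D\sigma_{j,a}\ \text{ for loose }a.\tag{11}$$
The second bound also holds for an action that is no longer tracked. In that case $r_a=D$, and both $y_a(R_j)$ and $z_{j,a}$ lie in $[0,\sigma_{j,a}W_a]$. The fresh test and (9) give
$$\sum_{a\text{ loose}}r_av_a\xi_{j,a}\le\gamma M_j+2H\rho V_{R_j}(\lambda)\le2\gamma M_j.\tag{12}$$

*The challenges satisfy (8).* Let $\Psi=\sum_ar_ae_a^2$, and suppose that the challenges used so far satisfied (8). By (11) and (12), each piece $R_j$ already processed increased $\Psi$ by
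$$\sum_{a\text{ loose}}r_a\bigl(2v_a\xi_{j,a}+2(e_a-v_a)\xi_{j,a}+\xi_{j,a}^2\bigr)\le(4+2D+D^2)\gamma M_j\le2D^{-4}M_j.$$
Here we used $|e_a-v_a|\le\gamma$ and $\sigma_{j,a}\le\gamma$ for loose actions. By (4), $\Psi\le4D^{-4}\Phi$.

Hence the actions with $|e_a|>1/4$ have total precision at most $16\Psi\le\Phi/D^2$. For the next piece $R_j$, the actions with $\sigma_{j,a}>\gamma$ have total precision at most $M_j/\gamma\le\Phi/D^2$, by Lemma 14. So the next challenge satisfies (8) as well.

*Targets of old players.* The number $e_a$ changes only while $|e_a|\le1/4$, and then by at most $D\gamma$. So the loose errors $\xi_{j,a}$ sum to at most $1/4+D\gamma$ in absolute value. The tight errors contribute at most $2/D$, by (4) and (11). With (5) and (6), we obtain
$$\frac{|y_a(R)-z_a|}{\tau_a}\le\frac13+\gamma+\frac14+D\gamma+\frac2D<1.$$

*Tests of old players.* Each piece has $h(R_j)\le h(R)-1$. So the children exceed their bounds $b_j$ by at most $2(h(R)-1)\rho V_R(\lambda)$ in total. The rounding in (7) loses at most $\kappa\mu=\rho V_R(\lambda)$, and (7) itself allows one more $\rho V_R(\lambda)$. Hence $\lambda\cdot y(R)\le b+2h(R)\rho V_R(\lambda)$.

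*Interior players.* For a new player, the child tolerances are $\sigma_{j,a}\tau_a$. By (4), (5) and (6),
$$|y_a(R)-z_a|\le(2+\gamma+2)\tau_a\le5/D.$$
This is the required accuracy. All other interior players are covered by the induction hypothesis. ∎

Applied to the root query, Lemmas 15 and 16 give the two guarantees of Lemma 10.

**Running time.** We first count the records that can arise for one player on one region. After $s$ steps as an old player, her weight is at most $mD2^{-s}$, so she has at most $m2^{-s}$ tracked actions. She therefore receives at most $L=\lfloor\log_2m\rfloor+1$ tests.

Her *history* lists her initial shares. For each later step and each action tracked at that step, it also lists the share and either a price or the word "tight". This is a string of at most $3m$ symbols over an alphabet of size $\kappa^{O(1)}$. The history determines the tracked set, the ranges, the precisions, the test vectors, and the grids on which the targets lie.

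A target has at most $\kappa r_a/\gamma+1$ possible values, where $r_a$ is its precision in the parent record. Since $\sum_ar_a\le mD$, the AM–GM inequality gives $\prod_ar_a\le(D+1)^m$. Each test bound has at most $3/\rho$ values, and $m^L=2^{O(m)}$. So there are $\kappa^{O(m)}H^L$ records per player and region. There are $O(|T|^2)$ regions, and hence $|T|^2(K\kappa^mH^L)^{O(\omega)}$ queries.

To evaluate (10) for one query, contract each piece to a single node with bag $\partial R_j$. This gives a tree of degree at most 3 with bags of size at most $2\omega$, in which each player of $X$ occupies a subtree. At a node of $Z$, an *option* is a choice of labels for its bag, scored by its terms of $g$. At a piece, an option is a choice of labels, targets and bounds for its boundary. It is scored by the minimum in (10), which ranges over $D^{O(m\omega)}$ challenges.

We maximise the total score by an exact bottom-up dynamic program on this tree. A state holds the labels of the current bag and, for each of its players, the partial sums in (6) and (7). These two conditions are checked at the highest node containing the player.

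A partial sum in (6) is a multiple of $\nu_a$ in $[0,W_a]$. A partial sum in (7) is a multiple of $\mu$ in $[-2V_R(\lambda),V_R(\lambda)]$. By the count above, there are $(K\kappa^mH^L)^{O(\omega)}$ states, options and transitions per node. All numbers have polynomial bit length.

It remains to bound $H^x$ for an integer $x=O(\omega L)$. We have $H^x\le x!\,e^H$. Here $e^H$ is polynomial in $|T|$, and $x!\le(2\omega)^{O(m\omega)}$ because $L\log L=O(m)$. Phase 1 therefore takes time $K^{O(w)}(wD)^{O(mw)}$ times a polynomial. Phase 2 makes one recursive call per piece, and so at most $|T|$ calls in total. ∎

## H Proof of Theorem 11 and Corollary 12

Put $D=\lceil15/\delta\rceil$ and $\Gamma=4mD$. A *grid strategy* is one whose probabilities are multiples of $1/\Gamma$. There are at most $\binom{\Gamma+m}m=D^{O(m)}$ of them.

**Labels.** The list of a player contains the pairs $(s,q)$ in which $s$ is a grid strategy, $q$ has entries in $\{0,1/D,\dots,1\}$, and
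$$s\cdot q\ge\max q-\epsilon-5/D.\tag{13}$$
For WSNE, we require (13) with $q_a$ in place of $s\cdot q$, for every $a\in\operatorname{supp}(s)$. In either case, a $5/D$-accurate labelling is an $(\epsilon+15/D)$-equilibrium, and hence an $(\epsilon+\delta)$-equilibrium.

Let $\mathbf s^*$ be an $\epsilon$-equilibrium. Call $\mathbf s$ *close* to $\mathbf s^*$ if $\|s_i-s_i^*\|_1\le1/D$ and $\operatorname{supp}(s_i)\subseteq\operatorname{supp}(s^*_i)$ for all $i$. In that case, (3) gives $\|\mathbf p_i(\mathbf s)-\mathbf p_i(\mathbf s^*)\|_\infty\le1/D$.

Let $q_i$ be $\mathbf p_i(\mathbf s)$ rounded down to multiples of $1/D$. Then $q_i$ is within $2/D$ of $\mathbf p_i(\mathbf s^*)$. For NE this yields
$$s_i\cdot q_i\ge s_i^*\cdot\mathbf p_i(\mathbf s^*)-3/D\ge\max q_i-\epsilon-5/D.$$
For WSNE, the inclusion of supports gives the corresponding bound with $4/D$. So every close grid profile extends to a $1/D$-accurate labelling.

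**Problems 1, 2, 3 and 5.** Each $s_i^*$ is a convex combination of grid strategies obtained by rounding every entry up or down. Indeed, the intersection of a box with integer corners and the hyperplane $\sum_ax_a=\Gamma$ has integer vertices. These grid strategies are within $m/\Gamma$ of $s_i^*$ and use no new actions.

Let $g$ be a local objective that is affine in each player's strategy separately. We can round the players one at a time without decreasing $g$. Hence Lemma 10 returns an $(\epsilon+\delta)$-equilibrium $\mathbf s$ with $g(\mathbf s)\ge g(\mathbf s^*)$ for every $\epsilon$-equilibrium $\mathbf s^*$.

For Problem 1 and Corollary 12, take $g=\sum_iu_i$. For Problem 2, take its negative. For Problem 3, try $g=-u_i$ for each $i$. For Problem 5, try $g=s_i(a)$ and $g=-s_i(a)$ for each $i$ and $a$, and compare the two outputs.

**Problems 4, 7, 8 and 9.** Round every entry of $s_i^*$ up to a multiple of $1/\Gamma$. While the total exceeds 1, subtract $1/\Gamma$ from an entry that is at least $2/\Gamma$. Such an entry exists because $\Gamma\ge m$. The result has the same support as $s_i^*$ and is within $2m/\Gamma=1/(2D)$ of it.

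For Problems 4, 8 and 9, it therefore suffices to delete the labels that violate the constraint. For Problem 7, take $g=\sum_i|\operatorname{supp}(s_i)|$.

**Problem 6.** Before forming the list of player 1, replace each of her grid strategies $s$ by an $\ell_1$-nearest strategy in
$$P(s)=\{s':\operatorname{supp}(s')\subseteq\operatorname{supp}(s),\ \max_as'(a)\le p\}.$$
This is a linear program, and we discard $s$ if $P(s)$ is empty.

If $s_1^*$ meets the constraint and $s$ is its support-preserving rounding, then $s_1^*\in P(s)$. So the replacement of $s$ is within $1/D$ of $s_1^*$ and uses no new actions. The lists therefore still contain a close profile, with its $1/D$-accurate labels.

In every case, we answer "No" if no output meets the constraint. We make polynomially many calls to Lemma 10 with $K=D^{O(m)}$, which gives the stated running time. It is polynomial when $w$ and $\delta$ are fixed and $m=O(\log n)$. ∎

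## I Proof of Theorem 13

The problem 1-in-3 SAT asks for an assignment that makes exactly one of the three literals of each clause true. By the sparsification lemma [11] and the linear-size reduction from 3SAT [17], ETH gives a constant $c_0>0$ such that instances with $M$ clauses cannot be solved in time $O(2^{c_0M})$.

Put $B=\lfloor\log_4(1/(4\delta))\rfloor$. Then $B\ge1$ and $\log_2(1/\delta)\le6B$. Take a formula with $N$ variables and $M\ge Bw$ clauses. Divide the clauses into $\lceil M/B\rceil$ groups of size at most $B$, and distribute the groups evenly among $w$ *hubs*.

As in the classical reduction to Subset Sum, we store a group in the digits of one number. If its clauses have $t_0,t_1,\dots$ true literals, put $E=\sum_j4^j(t_j-1)$. Then $|E|<4^B$. Reducing modulo 4 repeatedly shows that $E=0$ exactly when every $t_j$ equals 1.

The game has the following players.

- Each variable is a player with actions True and False. She has a private partner with the same actions. Both earn 1 if they agree and 0 otherwise.
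- Each hub has an action Accept, which pays $1/2$. For each of her groups she has two more actions, paying $1/2\pm E/(2E_{\max})$. Here $E_{\max}<4^B$ is the largest value of $|E|$ over her groups and all assignments.
- Each hub has a private leaf with one action, who earns 1 if the hub accepts and 0 otherwise.

Each $E$ is a sum of functions of single variables, so this is a polymatrix game. Its treewidth is at most $w$: use one bag per variable, containing that variable and all hubs, and attach bags of size two for the partners and leaves.

The welfare is at most $u=2N+3w/2$. Equality holds exactly when all hubs accept and each variable plays the same pure action as her partner. If that assignment solves the formula, the profile is an exact equilibrium. Otherwise some hub has regret at least $1/(2\cdot4^B)>\delta$. So the guarantee of Theorem 11, with $\epsilon=0$, decides the formula.

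Finally, $m\le2M/(Bw)+3$. For fixed $w$ and $\delta$, this gives $(1/\delta)^{cmw}=O(2^{12cM})$. An algorithm with $c<c_0/12$ would contradict ETH. ∎
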